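# An Elementary Proof of the Limit Theorem for Marginal Screening on Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2017, Theorem 1) gives the limiting distribution of the maximally selected Koul–Susarla–Van Ryzin estimator under a local accelerated failure time model. We give a short, self-contained proof under the conditions that the original argument uses. The number of predictors is fixed, they have finite fourth moments, and the survival time is continuous. Censoring is independent, with a survival function that is continuous and positive through the end of follow-up. The synthetic response has the same mean and the same covariances with the predictors as the true response, and the variances in the limit are finite. We do not need the original requirement that subjects survive past the end of follow-up with positive probability. The proof combines an exact identity for Kaplan–Meier weights, one second-moment estimate, and the ordinary multivariate central limit theorem. It needs no empirical process theory and no rate of convergence for the Kaplan–Meier estimator.

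## Introduction

Marginal screening asks whether any of $p$ predictors is associated with an outcome by examining the one most correlated with it. Because this predictor is chosen from the data, its estimated slope has a non-regular limit. McKeague and Qian (2015) found that limit in linear regression. Huang (2017) extended it to right-censored outcomes, using the inverse weighting of Koul et al. (1981) (henceforth KSV). The extension is the basis of the adaptive resampling test for survival data, published as Huang et al. (2019). Our numbering and comparisons refer to the 2017 dissertation.

The difficulty is that the weights contain the Kaplan–Meier estimator $\hat G_n$ of the censoring distribution, while the law of the data changes with $n$. The original proof linearizes $\hat G_n$ by the representation of Stute (1995). It then checks the five conditions of the functional central limit theorem of Pollard (1990), and passes to the limit through a functional of a process and a probability measure. It also uses the uniform consistency of $\hat G_n$.

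We avoid these steps by studying the weighted average directly. A censored subject hands its weight to the others at risk. The weighted sum therefore equals the uncensored sum minus one explicit term for each censoring. We write these terms as integrals against processes built from the latent censoring times, which do not depend on $n$. A single second-moment estimate then removes both the estimated weights and the local perturbation of the model. What remains is an average of iid vectors with a fixed law.

The ingredients have a history. Redistribution of weight to the right is due to Efron (1967). Writing an inverse-weighted mean as a full-data mean minus a censoring martingale integral is the method of Robins and Rotnitzky (1992), Zhao and Tsiatis (1997), and Bang and Tsiatis (2000). This is the closest earlier argument, and our Lemma 3 is a version of their representation. Martingale methods were applied to synthetic-data regression by Zhou (1992) and to Kaplan–Meier integrals by Akritas (2000). For a fixed law and one bounded predictor, the influence function of the KSV slope appears in Huang et al. (2021, Theorem 3.1). Overgaard (2024, Theorem 1) has a related result for bounded outcomes. Both assume a positive probability of remaining at risk at the horizon. Our selection step follows McKeague and Qian (2015). Our contribution is the short route through these ideas, which covers the local model, unbounded predictors and an emptying risk set in the same estimate.

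Chapter 1 states the conditions and the theorem. The complete proof follows the bibliography, in the supplementary materials.

## Chapter 1. The screening statistic and its limit

### 1 Maximally selected KSV estimator

Let $(\boldsymbol U_i,\varepsilon_i,C_i)$ be iid copies of $(\boldsymbol U,\varepsilon,C)$, where $\boldsymbol U=(U_1,\dots,U_p)^\top$ and $p$ is fixed. The local accelerated failure time model and its limit are

$$
T^{(n)}=\alpha_0+\boldsymbol U^\top\boldsymbol\beta_n+\varepsilon,\qquad
\boldsymbol\beta_n=\boldsymbol\beta_0+\boldsymbol b_0/\sqrt n,\qquad
T=\alpha_0+\boldsymbol U^\top\boldsymbol\beta_0+\varepsilon .
$$

For each of $n$ subjects we observe $\boldsymbol U$, $X^{(n)}=T^{(n)}\wedge C$ and $\delta^{(n)}=1(T^{(n)}\le C)$. Put

$$
G(t)=P(C\ge t),\qquad F(t)=P(T\ge t),\qquad H=FG,\qquad \Lambda=-\log G .
$$

With $\hat G_n$ the Kaplan–Meier estimator of the survival function of $C$, the synthetic response and its estimate are

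$$
\tilde Y^{(n)}=\frac{\delta^{(n)}X^{(n)}}{G(X^{(n)})},\qquad
Y^{(n)}=\frac{\delta^{(n)}X^{(n)}}{\hat G_n(X^{(n)}-)} .
$$

Define $X,\delta,\tilde Y$ in the same way from $T$.

Write $W_j=U_j-EU_j$, $V_j=\operatorname{Var}(U_j)$ and $\boldsymbol c_j=\operatorname{Cov}(U_j,\boldsymbol U)$. Let $\mathbb P_n$ denote the sample average, $\mathbb G_n=\sqrt n(\mathbb P_n-E)$, and $S_j^2=\mathbb P_n(U_j-\mathbb P_nU_j)^2$. The marginal slopes and their KSV estimators are

$$
\theta_{nj}=\frac{\boldsymbol c_j^\top\boldsymbol\beta_n}{V_j},\qquad
\theta_{0j}=\frac{\boldsymbol c_j^\top\boldsymbol\beta_0}{V_j},\qquad
\hat\theta_{nj}=\frac{\mathbb P_n(U_j-\mathbb P_nU_j)Y^{(n)}}{S_j^2}.
$$

The labels of maximal absolute correlation, in the population and in the sample, are

$$
j(\boldsymbol b)=\arg\max_j\,(\boldsymbol c_j^\top\boldsymbol b)^2/V_j,\qquad
\hat j_n=\arg\max_j\,S_j^2\hat\theta_{nj}^2 ,
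$$

with ties resolved by the least index. The target is $\theta_n=\theta_{n,j(\boldsymbol\beta_n)}$, and its estimator is $\hat\theta_n=\hat\theta_{n,\hat j_n}$.

### 2 Limiting distribution under a local model

The regularity conditions in Huang (2017) are spread through the text. We collect them here, with $\tau<\infty$ the end of follow-up.

- **(A1)** $EU_j^4<\infty$, $V_j>0$, and $|\operatorname{Corr}(U_j,U_k)|<1$ for $j\ne k$. The error $\varepsilon$ is centered, square integrable and uncorrelated with $\boldsymbol U$.
- **(A2)** $C$ is independent of $(\boldsymbol U,\varepsilon)$ and $C\le\tau$. The function $G$ is continuous on $(-\infty,\tau]$, and $G(\tau)>0$.
- **(A3)** $F$ is continuous and $P(T\le C)>0$.
- **(A4)** For all large $n$, $E\tilde Y^{(n)}=ET^{(n)}$ and $\operatorname{Cov}(\boldsymbol U,\tilde Y^{(n)})=\operatorname{Cov}(\boldsymbol U,T^{(n)})$.
- **(A5)** $E[U_j^2\tilde Y^2]<\infty$ for every $j$.

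For $j\le p$, and for $t\le\tau$ with $F(t)>0$, define

$$
\mu_j=W_j(\tilde Y-ET-\theta_{0j}W_j),\qquad
\ell_t=G(t)\left\{\frac{(1-\delta)1(X<t)}{H(X)}-\int_{-\infty}^{X\wedge t}\frac{d\Lambda}{H}\right\}.
$$

Let $(\boldsymbol M,\mathbb L)$ be the mean-zero Gaussian process with the covariance of $(\mu_j,\ell_t)_{j,t}$. This is the covariance specified in Huang (2017), as we check at the end of the supplementary materials. For a function $g$, held fixed in the expectation, let

$$
\varphi_j(g)=E\left[\frac{W_j\,T\,g(T-)}{G(T)}\,;\ T\le\tau\right].
$$

**Theorem 1** (Huang (2017)). *Assume (A1)–(A5). If $\boldsymbol\beta_0\ne\boldsymbol 0$, assume that the maximizer $j_0=j(\boldsymbol\beta_0)$ is unique. If $\boldsymbol\beta_0=\boldsymbol 0\ne\boldsymbol b_0$, assume that the maximizer $j(\boldsymbol b_0)$ is unique. Then $Z_j=M_j+\varphi_j(\mathbb L)$ is well defined, and*

$$
\sqrt n(\hat\theta_n-\theta_n)\xrightarrow{d}
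\begin{cases}
Z_{j_0}/V_{j_0}, & \boldsymbol\beta_0\ne\boldsymbol 0,\\[3pt]
Z_J/V_J+\big(\boldsymbol c_J/V_J-\boldsymbol c_{j(\boldsymbol b_0)}/V_{j(\boldsymbol b_0)}\big)^\top\boldsymbol b_0, & \boldsymbol\beta_0=\boldsymbol 0 .
\end{cases}
$$

*In the second case, $J=\arg\max_j(Z_j+\boldsymbol c_j^\top\boldsymbol b_0)^2/V_j$ is almost surely unique.*

**Remark 1.** Conditions (A1)–(A3) come from the Introduction, Chapter 1 and Lemma 1 of Huang (2017). Since $C\le\tau$, positivity at $\tau$ must be read as $P(C\ge\tau)>0$, as in Huang et al. (2021). Given (A1) and (A2), condition (A5) is equivalent to $\operatorname{Var}(\mu_j)<\infty$ for every $j$. Without it, the vector $\boldsymbol M$ in the statement does not exist.

**Remark 2.** Condition (A4) is asserted after equation (1.6) of Huang (2017) and is used in the proof there. It holds whenever $T^{(n)}\le\tau$ almost surely. We list it because it does not follow from the other conditions and cannot be omitted. For example, take $p=1$, $\boldsymbol b_0=\boldsymbol 0$, $T=U_1$ uniform on $(0,1)$, and $C=\tau=1/2$. Then $\theta_n=1$, whereas $\hat\theta_n\to-1/4$.

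**Remark 3.** Lemma 1 of Huang (2017) also assumes $F(\tau)>0$. We allow this but do not require it. The theorem therefore covers the case $T\le\tau$, which that assumption excludes.

## Conclusion

Under (A1)–(A5), Theorem 1 needs only two asymptotic facts about the Kaplan–Meier weights: they are bounded in probability, and they converge pointwise. The exact identity supplies the centering that would otherwise come from an expansion of $\hat G_n$. The process $\mathbb L$ serves only to express the limit in its original form. As in the original theorem, $p$ is fixed and censoring is independent of the predictors. We do not treat the separate bootstrap result, Theorem 2 of Huang (2017).

## Bibliography

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli*, 6:1109–1120.

Bang, H. and Tsiatis, A. A. (2000). Estimating medical costs with censored data. *Biometrika*, 87:329–343.

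Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 4:831–853.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley.

Huang, T.-J. (2017). *Marginal Screening on Survival Data*. PhD dissertation, Columbia University.

Huang, T.-J., Luedtke, A., and McKeague, I. W. (2021). Efficient estimation of the maximal association between multiple predictors and a survival outcome. arXiv:2112.10996.

Huang, T.-J., McKeague, I. W., and Qian, M. (2019). Marginal screening for high-dimensional predictors of survival outcomes. *Statistica Sinica*, 29:2105–2139.

Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *The Annals of Statistics*, 9:1276–1288.

McKeague, I. W. and Qian, M. (2015). An adaptive resampling test for detecting the presence of significant predictors. *Journal of the American Statistical Association*, 110:1422–1433.

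Overgaard, M. (2024). A comparison of Kaplan–Meier-based inverse probability of censoring weighted regression methods. arXiv:2412.07495.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Stute, W. (1995). The central limit theorem under random censorship. *The Annals of Statistics*, 23:422–439.

Zhao, H. and Tsiatis, A. A. (1997). A consistent estimator for the distribution of quality adjusted survival time. *Biometrika*, 84:339–348.

Zhou, M. (1992). Asymptotic normality of the 'synthetic data' regression estimator for censored survival data. *The Annals of Statistics*, 20:1002–1021.

## Supplementary Materials

### Proof for Theorem 1

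Lemmas 1 and 2 are standard facts about counting processes (see Fleming and Harrington (1991)), proved here for completeness. Lemma 3 is the exact identity, and Lemma 4 turns it into an iid expansion. Lemma 5 identifies the resulting normal law. We then apply the central limit theorem and select the maximizer.

Time integrals are pathwise Stieltjes integrals, over $(-\infty,\tau)$ unless indicated. The measure $d\Lambda$ has finite mass $\Lambda(\tau)$ there. Put

$$
B_i(s)=1(C_i\le s)-\Lambda(s\wedge C_i),\qquad \mathcal D=(\boldsymbol U_k,\varepsilon_k)_{k\le n}.
$$

Call a process *predictable* if its value at $s$ is a Borel function of $(s,\mathcal D,C_1\wedge s,\dots,C_n\wedge s)$. If $h_i(s)=0$ for $s>C_i$, then

$$
\int h_i\,dB_i=h_i(C_i)1(C_i<\tau)-\int h_i\,d\Lambda. \tag{S.1}
$$

**Lemma 1.** *For $i\le n$, let $h_i$ be predictable and zero for $s>C_i$, with $E\int h_i^2\,d\Lambda<\infty$. Then*

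$$
E\Big[\int h_i\,dB_i\,\Big|\,\mathcal D\Big]=0,\qquad
E\Big(\sum_i\int h_i\,dB_i\Big)^2=\sum_iE\int h_i^2\,d\Lambda .
$$

*Proof.* Condition on $\mathcal D$ and on $C_k$ for $k\ne i$. Since $C_i\wedge s=s$ when $C_i\ge s$, we have $h_i(s)=g(s)1(C_i\ge s)$ for a fixed function $g$. The law of $C_i$ below $\tau$ is $G\,d\Lambda$. Both terms in (S.1) therefore have conditional mean $\int gG\,d\Lambda$, which proves the first claim.

Suppose the $h_i$ are bounded. Then $A(t)=\sum_i\int_{s<t}h_i\,dB_i$ is bounded and predictable. The $C_i$ below $\tau$ are almost surely distinct, so integration by parts gives

$$
A(\tau)^2=\sum_i\int(2Ah_i+h_i^2)\,dB_i+\sum_i\int h_i^2\,d\Lambda .
$$

The first sum has mean zero by the first claim. For general $h_i$, truncate at $\pm k$. The resulting sums of integrals converge almost surely as $k\to\infty$, and they are Cauchy in $L^2$ by the bounded case. So the identity passes to the limit. □

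Let $I_{ni}(s)=1(X_i^{(n)}\ge s)$, and let $R(s)=\sum_iI_{ni}(s)$ be the number at risk. Almost surely, no $C_i<\tau$ equals another $C_k$ or any $T_k^{(n)}$. Hence subject $i$ is censored at $C_i<\tau$ exactly when $I_{ni}(C_i)=1$.

Put $a=\log\{R/(R-1)\}$ when $R\ge2$ and $a=0$ otherwise, and define

$$
w(t)=\exp\Big\{\sum_i a(C_i)I_{ni}(C_i)1(C_i<t)\Big\},\qquad t\le\tau .
$$

These processes are predictable, and $w$ is nondecreasing. By the product formula for the Kaplan–Meier estimator, $w(t)=1/\hat G_n(t-)$ whenever $R(t)\ge1$.

**Lemma 2.** *We have $w(\tau)=O_p(1)$. If $t<\tau$ and $F(t)>0$, then $a(t)\to0$ and $w(t)\to1/G(t)$ in probability.*

*Proof.* By (S.1),

$$
\log w(t)=\sum_i\int_{s<t}aI_{ni}\,dB_i+\int_{s<t}Ra\,d\Lambda .
$$

Since $0\le Ra\le2$, Lemma 1 gives $E\log w(\tau)\le2\Lambda(\tau)$. As $w\ge1$, Markov's inequality proves the first claim.

If $F(t)>0$, the binomial proportion $R(t)/n$ tends in probability to $H(t)>0$. Hence $a\to0$ and $Ra\to1$ in probability, boundedly and uniformly over $s\le t$. The first term in the display has second moment $E\int_{s<t}Ra^2\,d\Lambda\to0$, and the second term tends to $\Lambda(t)$. □

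**Lemma 3.** *Let $x_1,\dots,x_n$ be numbers with $x_i=0$ whenever $T_i^{(n)}>\tau$. Let $\bar x(s)$ be their mean over the subjects at risk at $s$, or zero if there are none. Put $v=we^a$ and $\hat h_i=I_{ni}\,v\,(x_i-\bar x)$. Then*

$$
\sum_i\frac{\delta_i^{(n)}x_i}{\hat G_n(X_i^{(n)}-)}
=\sum_ix_i-\sum_i\int\hat h_i\,dB_i-r,\qquad |r|\le w(\tau)\max_i|x_i| .
$$

*Proof.* Give each subject weight one and move forward in time. When a subject is censored before $\tau$, share its weight equally among the others at risk, or discard it if there are none.

Each transfer multiplies the recipients' weights by $R/(R-1)$, so everyone at risk at $s$ arrives there with weight $w(s)$. An uncensored subject thus ends with weight $1/\hat G_n(X_i^{(n)}-)$. A subject censored before $\tau$ ends with weight zero, and one censored at $\tau$ has $x_i=0$. The weighted sum of the $x_i$ therefore starts at $\sum_i x_i$ and ends at the left side of the identity.

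If subject $i$ is censored at $s<\tau$ and $R=R(s)\ge2$, the weighted sum decreases by

$$
w(s)\Big(x_i-\frac{R\bar x(s)-x_i}{R-1}\Big)=w(s)\frac{R}{R-1}\big(x_i-\bar x(s)\big)=\hat h_i(s).
$$

A censoring with $R=1$ occurs at most once. In that case $\hat h_i(s)=0$, and we call the discarded amount $r$; otherwise $r=0$. The total decrease is thus $\sum_i\hat h_i(C_i)1(C_i<\tau)+r$. Finally, $\sum_i\hat h_i(s)=0$ for every $s$, so (S.1) gives the result. □

**Lemma 4.** *Let $f_n$ be functions of $(\boldsymbol U,\varepsilon)$ that vanish when $T^{(n)}>\tau$. Suppose $f_n\to f$ almost surely and $|f_n|\le f^*$, where $f^*$ is square integrable. Put*

$$
I(s)=1(X\ge s),\qquad m(s)=E[f\mid T\ge s],\qquad h^f(s)=I(s)\,\frac{f-m(s)}{G(s)},
$$

*with $m(s)=0$ if $F(s)=0$. Then $\int h^fdB$ is square integrable, and*

$$
\sqrt n\Big(\mathbb P_n\frac{\delta^{(n)}f_n}{\hat G_n(X^{(n)}-)}-Ef_n\Big)
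=\mathbb G_n\Big(f-\int h^f\,dB\Big)+o_p(1).
$$

*Proof.* We have

$$
E\,h^f(s)^2=F(s)\operatorname{Var}(f\mid T\ge s)/G(s)\le Ef^2/G(\tau).
$$

By Lemma 1, $\int h^fdB$ has mean zero and finite variance.

Apply Lemma 3 with $x_i=f_n(\boldsymbol U_i,\varepsilon_i)$. Square integrability gives $\max_{i\le n}f_i^*=o_p(\sqrt n)$, so $r=o_p(\sqrt n)$ by Lemma 2. Also $E\{\mathbb G_n(f_n-f)\}^2\le E(f_n-f)^2\to0$. It remains to prove

$$
n^{-1/2}\sum_i\int(\hat h_i-h_i^f)\,dB_i=o_p(1). \tag{S.2}
$$

Since $\sup v\le2w(\tau)=O_p(1)$, it suffices to prove (S.2) with $v$ replaced by $v\wedge K$ in $\hat h_i$, for each fixed $K>1/G(\tau)$. Make this replacement. By Lemma 1, the second moment of the left side is

$$
\int E D_n(s)\,d\Lambda(s),\qquad\text{where } D_n(s)=\mathbb P_n\{\hat h(s)-h^f(s)\}^2 .
$$

Centering decreases a sum of squares, so

$$
D_n(s)\le2K^2\,\mathbb P_n\{I_n(s)f_n^2\}+2\,\mathbb P_nh^f(s)^2
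\le\mathbb P_n\{2K^2f^{*2}+2h^f(s)^2\}. \tag{S.3}
$$

The right side is an average of integrable iid variables, so it is uniformly integrable in $n$. Its mean is bounded in $s$. By dominated convergence in $s$, we need only show that $D_n(s)\to0$ in probability for each $s<\tau$.

Fix $s$ and drop it from the notation. Continuity of $F$ gives $I_n\to I$ almost surely. Dominated convergence and Markov's inequality then give

$$
\mathbb P_n(I_n-I)^2=o_p(1),\qquad \mathbb P_n(I_nf_n-If)^2=o_p(1). \tag{S.4}
$$

If $F(s)=0$, then $I=h^f=0$ almost surely, and (S.4) with the first bound in (S.3) gives $D_n=o_p(1)$. If $F(s)>0$, compare

$$
\hat h=(v\wedge K)(I_nf_n-\bar xI_n)\qquad\text{with}\qquad h^f=(If-mI)/G .
$$

Lemma 2 gives $v\wedge K\to1/G$ in probability. By (S.4) and the law of large numbers, $\bar x\to E[If]/EI=m$ in probability. Now (S.4) and the triangle inequality in $L^2(\mathbb P_n)$ give $D_n=o_p(1)$. □

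Put $T^\circ=T1(T\le\tau)$. Since $E[\tilde Y^2\mid\boldsymbol U,\varepsilon]\ge(T^\circ)^2$, conditions (A1) and (A5) make $W_jT^\circ$ square integrable. Define

$$
\psi_j=W_j(T^\circ-ET-\theta_{0j}W_j)-\int h^{W_jT^\circ}dB. \tag{S.5}
$$

**Lemma 5.** *The vector $(Z_j)_{j\le p}$ is well defined and normal, with mean zero and the covariance of $(\psi_j)_{j\le p}$.*

*Proof.* Take $f=W_jT^\circ$. By (S.1) and $d(1/G)=d\Lambda/G$, almost surely

$$
f-\int\frac{If}{G}\,dB
=f-f\Big\{\frac{1-\delta}{G(X)}-\frac1{G(X)}+1\Big\}
=\frac{\delta f}{G(X)}=W_j\tilde Y .
$$

Here we used that $f=0$ for a subject censored at $\tau$. Next, $\ell_t=G(t)\int_{s<t}(I/H)\,dB$. Since $H(X)>0$ almost surely, Fubini's theorem gives

$$
\varphi_j(\ell)=\int E[f1(T>s)]\,\frac{I(s)}{H(s)}\,dB(s)=\int\frac{Im}{G}\,dB .
$$

Adding the two displays shows that $\psi_j=\mu_j+\varphi_j(\ell)$.

It remains to justify applying $\varphi_j$ to $\mathbb L$. By Lemma 1 and polarization,

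$$
E[\ell_s\ell_t]=G(s)G(t)\int_{-\infty}^{s\wedge t}\frac{d\Lambda}{H}.
$$

Thus $\mathbb L/G$ is a time-changed Brownian motion, and we take its continuous version. Moreover, $\|\mathbb L(t)\|_2=\|\ell_t\|_2$ is at most a constant times $F(t)^{-1/2}$. We claim that

$$
E\big[|W_jT^\circ|\,F(T)^{-1/2}\big]<\infty .
$$

The part where $F(T)\ge1/2$ is finite because $W_jT^\circ$ is integrable. Where $F(T)<1/2$, the variable $T^\circ$ is bounded. Since $F(T)$ is uniform on $(0,1)$, Hölder's inequality gives

$$
E\big[|W_j|F(T)^{-1/2}\big]\le\|W_j\|_4\Big(\int_0^1u^{-2/3}du\Big)^{3/4}<\infty ,
$$

which proves the claim.

The integrals $\varphi_j(\mathbb L)$ and $\varphi_j(\ell)$ therefore converge absolutely, both almost surely and as $L^2$-valued integrals. Hence $(M_j+\varphi_j(\mathbb L))_j$ is centered Gaussian. By Fubini's theorem it has the covariance of $(\mu_j+\varphi_j(\ell))_j$. □

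**Proof of Theorem 1.**

*The marginal slopes.* Put $T_n^\circ=T^{(n)}1(T^{(n)}\le\tau)$. By (A3), $T_n^\circ\to T^\circ$ almost surely. Also

$$
|T_n^\circ|\le|T^{(n)}\wedge\tau|\le|T^\circ|+|\tau|+|\boldsymbol U^\top\boldsymbol b_0| .
$$

So Lemma 4 applies to both $f_n=T_n^\circ$ and $f_n=W_jT_n^\circ$.

Since $E[\tilde Y^{(n)}\mid\boldsymbol U,\varepsilon]=T_n^\circ$, condition (A4) says that $ET_n^\circ=ET^{(n)}$ and $E[W_jT_n^\circ]=V_j\theta_{nj}$. Letting $n\to\infty$ gives $ET^\circ=ET$ and $E\psi_j=0$.

We have $\delta^{(n)}X^{(n)}=\delta^{(n)}T_n^\circ$, so Lemma 4 gives $\mathbb P_nY^{(n)}\to ET$ in probability. Also $\sqrt n(S_j^2-V_j)=\mathbb G_nW_j^2+o_p(1)$. Using Lemma 4 for the first term below,

$$
\begin{aligned}
S_j^2\sqrt n(\hat\theta_{nj}-\theta_{nj})
&=\sqrt n\big(\mathbb P_nW_jY^{(n)}-V_j\theta_{nj}\big)-(\mathbb G_nW_j)\,\mathbb P_nY^{(n)}-\theta_{nj}\sqrt n(S_j^2-V_j)\\
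&=\mathbb G_n\psi_j+o_p(1).
\end{aligned}
$$

The multivariate central limit theorem and Lemma 5 now yield

$$
\big(\sqrt n(\hat\theta_{nj}-\theta_{nj}),\,S_j^2\big)_{j\le p}\xrightarrow{d}\big(Z_j/V_j,\,V_j\big)_{j\le p}. \tag{S.6}
$$

*Selection when $\boldsymbol\beta_0\ne\boldsymbol 0$.* Both $V_j\theta_{nj}^2$ and $S_j^2\hat\theta_{nj}^2$ converge to $V_j\theta_{0j}^2$, the latter in probability. This limit has the unique maximizer $j_0$. Hence $j(\boldsymbol\beta_n)=j_0$ for large $n$, and $P(\hat j_n=j_0)\to1$. Coordinate $j_0$ of (S.6) gives the result.

*Selection when $\boldsymbol\beta_0=\boldsymbol 0$.* Now $\sqrt n\,\theta_{nj}=\boldsymbol c_j^\top\boldsymbol b_0/V_j$ and $\sqrt n\,\theta_n=\boldsymbol c_{j(\boldsymbol b_0)}^\top\boldsymbol b_0/V_{j(\boldsymbol b_0)}$. The map sending $(y_j,q_j)_{j\le p}$ to $y_k$, where $k=\arg\max_j q_jy_j^2$, is continuous wherever the maximizer is unique. Apply it to $(\sqrt n\,\hat\theta_{nj},S_j^2)_j$. If $J$ is almost surely unique, (S.6) gives

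$$
\sqrt n\,\hat\theta_n\xrightarrow{d}(Z_J+\boldsymbol c_J^\top\boldsymbol b_0)/V_J .
$$

Subtracting $\sqrt n\,\theta_n$ gives the stated limit.

*Uniqueness of $J$.* Suppose two labels $j\ne k$ tie with positive probability. For one choice of sign, the normal variable

$$
\frac{Z_j+\boldsymbol c_j^\top\boldsymbol b_0}{\sqrt{V_j}}\pm\frac{Z_k+\boldsymbol c_k^\top\boldsymbol b_0}{\sqrt{V_k}}
$$

has an atom, so its variance is zero. By Lemma 5, the centered variable $\psi_j/\sqrt{V_j}\pm\psi_k/\sqrt{V_k}$ vanishes almost surely. Take its conditional mean given $(\boldsymbol U,\varepsilon)$. By (S.5) and Lemma 1,

$$
\big(W_j/\sqrt{V_j}\pm W_k/\sqrt{V_k}\big)(T^\circ-ET)=0\quad\text{almost surely.}
$$

The first factor is nonzero with positive probability by (A1), so $T^\circ$ has an atom at $ET$. Since $T$ is continuous, this forces $P(T>\tau)>0$ and $ET=0$. We also have $ET^\circ=ET$ and $P(T\le\tau)\ge P(T\le C)>0$. Therefore $E[T\mid T\le\tau]=E[T\mid T>\tau]=0$. This is impossible, because the first mean is at most $\tau$ and the second exceeds $\tau$. □

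### Covariance of $(\boldsymbol M,\mathbb L)$

We check that our description of the Gaussian process agrees with displays (S.13) and (S.14) of Huang (2017). Substituting $\tilde\varepsilon=\tilde Y-\alpha_0-\boldsymbol U^\top\boldsymbol\beta_0$ in the first gives exactly $\mu_j$. Up to an additive constant, the second is

$$
1(X\le t)\gamma_0(X)(1-\delta)+\gamma_1(X,t)\delta-\gamma_2(X,t). \tag{S.7}
$$

For $t<\tau$ with $F(t)>0$, the functions defined there reduce to

$$
\gamma_0=\frac1F,\qquad
\gamma_1(x,t)=\frac1{F(x\wedge t)}-\frac{G(t)}{H(x\wedge t)},\qquad
\gamma_2(x,t)=-\int_{-\infty}^{x\wedge t}\gamma_1(s,t)\,\frac{dF(s)}{F(s)} .
$$

As a function of $x<t$, we have $d\gamma_1=-\gamma_1\,dF/F-G(t)\,d\Lambda/H$, with $\gamma_1(-\infty,t)=1-G(t)$. Hence

$$
\gamma_2(x,t)=\gamma_1(x,t)-1+G(t)+G(t)\int_{-\infty}^{x\wedge t}\frac{d\Lambda}{H}.
$$

Thus (S.7) equals $\ell_t+1-G(t)$ almost surely, and all covariances agree. The value at $t=\tau$ does not enter $\varphi_j$.

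This covariance corresponds to the sign $-\sqrt n(\hat G_n-G)$ used in Lemma 1 of Huang (2017). Remark 1 of that work omits the minus sign.
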